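# Exact Uniform Convergence over First-Order and Stable Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Uniform convergence pays for every predictor in a class, including those that training never finds. We compute what remains when these are removed. We work with Gaussian covariates in the proportional limit, an arbitrary bounded class of networks with fixed first-layer width, and a general loss. We determine 1) the largest generalization gap and 2) the largest test error of an interpolator, over all algorithms that access the $n$ samples through $o(n)$ matrix–vector products. The class need not be convex or symmetric, and the updates may be arbitrary. Both quantities are given by a sequential form of the localized Gaussian width, and both are approached with a bounded number of products. At width one, the same bounds hold for every noise-stable algorithm, including Lipschitz maps and bounded-degree polynomials. For quantized weights, the resulting sample requirement is exponentially smaller than that of uniform convergence over all near-interpolators.

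## 1. Introduction

Uniform convergence bounds the generalization error of a learned predictor by that of the worst predictor in its class. For interpolators, the two can be far apart (Nagarajan and Kolter, 2019). Yang, Bai and Mei (2021) measured this distance by computing the suprema exactly in random feature regression.

Their computation uses the hidden convexity of a quadratic objective on an ellipsoid. The same property makes the worst predictor easy to find. For other classes and losses, the worst predictor may be out of reach of gradient-based training. This leads to the following

> **Question:** How large is the generalization gap of the worst predictor that training can reach?

We study the two quantities of Yang et al., with the supremum taken over a family $\mathsf C$ of algorithms:

- $U_{\mathsf C}$: the largest gap between test and training error.
- $T_{\mathsf C}$: the largest test error at vanishing training error.

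Our main theorem has three consequences.

1. **An exact formula for every class.** For first-order algorithms running $o(n)$ steps, we compute both quantities. The class enters through a game against Gaussian vectors that does not involve the loss. The loss enters through a problem for a single sample.
2. **Long training does not change the worst case.** Whatever $o(n)$ arbitrary steps achieve, a bounded number of steps achieves to any fixed accuracy. The range is tight in order, since $n$ products reveal the whole dataset.
3. **Stable algorithms obey the same bounds.** At width one, this holds with no dependence on the stability constant and no concentration assumption.

### 1.1 Related work

**Uniform convergence and stability.** Zhou et al. (2020) introduced uniform convergence over interpolators. Koehler et al. (2021) and Zhou et al. (2021) bounded it by the Gaussian width, using the inequality of Gordon (1988). Stability bounds (Bousquet and Elisseeff, 2002; Hardt et al., 2016) do depend on the algorithm, but they grow with its sensitivity.

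**First-order methods.** The conditioning argument behind Lemma 2 is due to Bolthausen (2014) and Bayati and Montanari (2011). Our form of it follows Li and Wei (2022), who analyze message passing for a growing number of steps. Celentano et al. (2020) reduce a bounded number of separable Lipschitz steps to message passing. Our attaining algorithm is a non-separable version of incremental message passing (Berthier et al., 2020; El Alaoui et al., 2021; Montanari and Zhou, 2024).

**Algorithmic thresholds.** The closest work is Huang, Sellke and Sun (2026), building on Huang and Sellke (2022). They characterize the one-dimensional projections that Lipschitz algorithms find on the sphere and the cube. The preprint arXiv:2612.20896 expresses a Lipschitz threshold for the binary perceptron through constraints on remaining variances, as we do in (3). Sellke (2025) proves sharp low-degree hardness for pure spherical spin glasses.

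Appendix E borrows two ideas. One is Subag's (2024) observation that many orthogonal continuations make the past harmless. The other is the use of Gordon's inequality as a transport bound (Montanari and Zhou, 2022). To our knowledge, the treatment of arbitrary classes is new, and the bounds for $o(n)$ arbitrary steps and for all noise-stable algorithms are new even on the sphere.

## 2. Problem formulation

Throughout, $\|\cdot\|$ is the Euclidean or Frobenius norm.

### 2.1 Model setup

The samples $(x_i,\omega_i)_{i\le n}$ are i.i.d., with $x_i\sim\mathcal N(0,I_d)$ independent of $\omega_i\in\mathbb R^{k_0}$. Let $X\in\mathbb R^{n\times d}$ have rows $x_i$. A predictor is a pair $\theta=(b,W)\in\mathbb R^{k_1}\times\mathbb R^{d\times k}$ in a class $\Theta_n$. Its risks are
$$
R(\theta)=\mathbb E\,\ell(W^\top x,\omega;b),\qquad \widehat R_n(\theta)=\frac1n\sum_{i=1}^n\ell(W^\top x_i,\omega_i;b).
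$$

**Networks.** Suppose the label depends on finitely many directions of a Gaussian input. Put these coordinates and the label into $\omega$, and the other coordinates into $x$. Then $W$ holds the weights of the $k$ first-layer neurons on $x$, and $b$ holds all other parameters. A general input covariance is absorbed into $\Theta_n$.

**Linear regression.** For $y=\langle w_\star,x\rangle+\omega$ with $\mathbb E\omega^2=\tau^2$, take $k=1$, $W=w-w_\star$ and $\ell=(z-\omega)^2$. An ellipsoidal class gives a Gaussian-covariate analogue of the model of Yang et al.

### 2.2 Uniform convergence over algorithms

An algorithm is a sequence of measurable maps from $X$, $(\omega_i)_{i\le n}$ and a random seed to $\hat\theta=(\hat b,\widehat W)\in\Theta_n$.

**Definition 1 (First-order algorithms, $\mathsf{FO}$).** The algorithm accesses $X$ only through $o(n)$ adaptively chosen products $Xe$ and $X^\top f$. All other computation is unrestricted.

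A full-batch or mini-batch gradient costs $2k$ products. So $\mathsf{FO}$ contains $o(n)$ steps of SGD or Adam, with any step sizes, restarts, projections or quantization.

**Definition 2 (Stable algorithms, $\mathsf{St}$).** Let $X^\varepsilon=\sqrt{1-\varepsilon}X+\sqrt\varepsilon X'$, where $X'$ is an independent copy of $X$. With the $\omega_i$ and the seed held fixed,
$$
\lim_{\varepsilon\to0}\limsup_{n\to\infty}\mathbb E\|\widehat W(X)-\widehat W(X^\varepsilon)\|^2=0 .
$$

This holds if $\widehat W$ is within $o(1)$ in $L^2$ of an $O(n^{-1/2})$-Lipschitz function of $X$, or of a polynomial of bounded degree.

For a family $\mathsf C$ of algorithms, define
$$
U_{\mathsf C}=\sup_{\mathsf C}\limsup_{n}\mathbb E[R(\hat\theta)-\widehat R_n(\hat\theta)],\qquad
T_{\mathsf C}=\lim_{\varepsilon\downarrow0}\ \sup_{\mathsf C}\ \limsup_{n:\ \mathbb E\widehat R_n(\hat\theta)\le\varepsilon}\mathbb E R(\hat\theta).
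$$
An empty supremum, or a limit superior over finitely many $n$, is $-\infty$. When $\mathsf C$ contains all algorithms, these are classical uniform convergence and uniform convergence over near-interpolators.

## 3. Rates and separations

Before stating the theorem, we describe its consequences for linear regression with $n/d\to\psi$.

### 3.1 An optimistic rate at every scale

Define the localized width
$$
\mathsf w(s)=\limsup_n\frac1{\sqrt n}\sup_{u\in\mathbb R^d}\mathbb E\sup_{W\in\Theta_n,\ \|W-u\|^2\le s}\langle g,W-u\rangle,\qquad g\sim\mathcal N(0,I_d).
$$

**Corollary 1.** Fix $s,\delta>0$ and an algorithm in $\mathsf{FO}$ or $\mathsf{St}$. With probability tending to one,
$$
R(\hat\theta)\ge s+\delta\quad\Longrightarrow\quad \widehat R_n(\hat\theta)^{1/2}\ge\sqrt s-\mathsf w(s)-\delta .
$$

The usual optimistic rate is this inequality at the single scale $s\approx R(\hat\theta)$. A first-order or stable algorithm must also satisfy it at every smaller scale.

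### 3.2 Ellipsoids and quantized weights

On an ellipsoid, maximizing $R-\widehat R_n$ is a trust-region problem. It can be solved to fixed accuracy with polylogarithmically many products (Hazan and Koren, 2016). Hence $U_{\mathsf{FO}}$ equals classical uniform convergence there. Quantized weights behave differently.

**Proposition 1.** Let $w$ range over $\{-2,\dots,2\}^d/\sqrt d$, with $w_\star\in\{-1,0,1\}^d/\sqrt d$, $\tau=0$ and $\psi\le1/7$.

1. With probability tending to one, some $w$ has $R\ge1/10$ and $\widehat R_n\le100\cdot4^{-1/(3\psi)}$.
2. For a universal $c>0$, every algorithm in $\mathsf{FO}$ or $\mathsf{St}$ has
$$\widehat R_n\ge\tfrac14\min\{R,\ c\psi/\log(2/\psi)\}-o_{\mathbb P}(1).$$

Thus certifying all predictors with training error $\varepsilon$ requires $\psi\gtrsim1/\log(1/\varepsilon)$. For those that these algorithms find, $\psi\gtrsim\varepsilon\log(1/\varepsilon)$ suffices. Gamarnik et al. (2022) proved a gap of this type for stable algorithms in the symmetric binary perceptron.

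## 4. Main theorem

### 4.1 Modeling assumptions

**Assumption 1 (Proportional limit).** We have $n/d\to\psi\in(0,\infty)$. The dimensions $k,k_0,k_1$ and the law of $\omega$ are fixed, and $\mathbb E\|\omega\|^2<\infty$.

**Assumption 2 (Class).** The sets $\Theta_n$ are nonempty, compact and uniformly bounded.

**Assumption 3 (Loss).** The loss is continuous and does not depend on $n$. Uniformly over bounded $b$,
$$
0\le\ell\le C(1+\|z\|^2+\|\omega\|^2),\qquad |\ell(z,\omega;b)-\ell(z',\omega;b)|\le C(1+\|z\|+\|z'\|+\|\omega\|)\|z-z'\|.
$$

These assumptions are in force in all our results.

### 4.2 From algorithms to profiles

A *profile* is a finite list $\mathbf p=(b,(A_t,C_t)_{t\le m})$, where $A_t\succeq0$ and $C_t$ are $k\times k$ matrices.

**Definition 3 (Feasible profile).** In round $t$ of a game, a player sees a fresh standard Gaussian $\Gamma_t\in\mathbb R^{d\times k}$ and then commits to $\Delta_t\in\mathbb R^{d\times k}$. After round $m$, the player names $(b',W)\in\Theta_n$. The profile is *feasible* if, along a subsequence of $n$, some randomized strategies achieve in probability
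$$
b'\to b,\qquad \Big\|W-\sum_t\Delta_t\Big\|\to0,\qquad \Delta_t^\top\Delta_u\to\mathbf 1_{t=u}A_t,\qquad \frac{\Gamma_t^\top W}{\sqrt n}\to C_t. \tag{1}
$$

Put $K_t=\sum_{u>t}C_u^\top C_u$. This is the squared Gaussian width collected after the $t$-th commitment. The matrix $\Gamma_{>t}$ is independent of $\Delta_{\le t}$, and $\|\Gamma_{>t}\|_{\rm op}^2/n\to1/\psi$ for $t<m$. So a feasible profile satisfies
$$
K_t\preceq\psi^{-1}\sum_{u>t}A_u. \tag{2}
$$

**Definition 4 (Admissible displacement).** Take any filtration $\mathcal F_0\subset\dots\subset\mathcal F_m$ with $\omega$ measurable in $\mathcal F_0$. Let $Z_t\sim\mathcal N(0,A_t)$ be $\mathcal F_t$-measurable and independent of $\mathcal F_{t-1}$, and put $Z=\sum_tZ_t$. A random vector $Y\in\mathbb R^k$ is *admissible* if
$$
\mathbb E\,YY^\top\preceq K_0,\qquad \mathbb E\operatorname{Cov}(Y\mid\mathcal F_{t-1})\preceq K_t\quad(1\le t\le m). \tag{3}
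$$

Here $Z$ describes the preactivations at a test point, and $Z+Y$ describes them at a training point. To make this precise, let
$$
\mathcal S=\Big\{\Big(b,\sum_tA_t,\operatorname{Law}(Z+Y,\omega)\Big):\ \mathbf p\text{ feasible},\ Y\text{ admissible}\Big\},
$$
$$
\hat s_n=\Big(\hat b,\ \widehat W^\top\widehat W,\ \hat\nu_n\Big),\qquad \hat\nu_n=\frac1n\sum_i\delta_{(\widehat W^\top x_i,\,\omega_i)}.
$$
We compare laws in the bounded-Lipschitz metric.

**Proposition 2 (Attainment).** Let $\mathbf p$ be feasible with $m$ rounds, and let $Y$ be admissible. There is an algorithm with at most $2km$ products such that, along the subsequence of Definition 3, $\hat s_n$ converges in probability to the corresponding point of $\mathcal S$, and $\mathbb E\widehat R_n\to\mathbb E\ell(Z+Y,\omega;b)$.

**Proposition 3 (Necessity).** For every algorithm in $\mathsf{FO}$, we have $\operatorname{dist}(\hat s_n,\mathcal S)\to0$ in probability. If $k=1$, the same holds for every algorithm in $\mathsf{St}$.

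### 4.3 Expressions of $\mathcal U$ and $\mathcal T$

**Definition 5.** Let
$$
\mathcal R(\mathbf p)=\mathbb E\ell(Z,\omega;b),\qquad \mathcal L(\mathbf p)=\inf_{Y\text{ admissible}}\mathbb E\ell(Z+Y,\omega;b).
$$
With suprema over feasible profiles, define
$$
\mathcal U=\sup_{\mathbf p}\,[\mathcal R(\mathbf p)-\mathcal L(\mathbf p)],\qquad \mathcal T=\lim_{\varepsilon\downarrow0}\ \sup\{\mathcal R(\mathbf p):\mathcal L(\mathbf p)\le\varepsilon\}.
$$

**Theorem 1.** Let Assumptions 1–3 hold.

**(a)** $U_{\mathsf{FO}}=\mathcal U$ and $T_{\mathsf{FO}}=\mathcal T$. Both values are unchanged if each algorithm is limited to a number of products independent of $n$.

**(b)** If $k=1$, then $U_{\mathsf{St}}\le\mathcal U$ and $T_{\mathsf{St}}\le\mathcal T$.

**Remark 1 (Square loss).** In linear regression, put $A_0=\tau^2$ and $s_t=\sum_{u\ge t}A_u$, so that $\mathcal R(\mathbf p)=s_0$. Appendix G shows that
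$$
\max_{0\le t\le m}\big(\sqrt{s_t}-\sqrt{K_t}\big)_+^2\ \le\ \mathcal L(\mathbf p)\ \le\ \max_{0\le t\le m}(s_t-K_t)_+ . \tag{4}
$$
Therefore
$$
T_{\mathsf{FO}}=\lim_{\varepsilon\downarrow0}\ \sup\{s_0:\ \mathbf p\text{ feasible},\ s_t\le K_t+\varepsilon\text{ for all }t\}.
$$
Interpolation is reachable exactly when the remaining squared width covers the remaining variance at every stage.

For two standard families of classes, the game reduces to a problem that does not involve $n$.

**Proposition 4.** Let $\mathcal K$, $\mathcal B$ and $\mathcal A\subset\mathbb R^k$ be fixed compact sets.

1. If $\Theta_n=\{(b,W):(b,W^\top W)\in\mathcal K\}$, then in Definition 5 it suffices to take the profiles with $(b,\sum_tA_t)\in\mathcal K$ and $C_t=(A_t/\psi)^{1/2}$.
2. If $\Theta_n=\mathcal B\times(\mathcal A/\sqrt d)^d$, it suffices to take $b\in\mathcal B$, $A_t=\mathbb ED_tD_t^\top$ and $C_t=\psi^{-1/2}\mathbb E\gamma_tD^\top$. Here $(\gamma_t,D_t)$ is any adapted sequence such that $\gamma_t\sim\mathcal N(0,I_k)$ is independent of the past, $\mathbb ED_tD_u^\top=0$ for $t\ne u$, and $D=\sum_tD_t\in\mathcal A$.

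In both cases the attaining algorithms are stable, so Theorem 1(b) holds with equality.

## 5. Discussions

We computed uniform convergence over the predictors that first-order methods can reach, and showed that at width one stable methods reach no further.

**Meaning of the worst case.** The attaining algorithm may know the target and may try to overfit. Theorem 1 therefore gives the best bound that holds for all first-order algorithms. A particular algorithm can do better.

**Modeling assumptions.** The proofs use Gaussian covariates and a fixed width. Part (a) does not cover single-sample SGD over a full epoch, which takes $n$ steps.

**Stable algorithms.** Part (b) is limited to $k=1$ because Lemma 4 rests on Gordon's inequality for vectors. We do not claim equality in (b) for every class.

## References

- Bayati and Montanari (2011). The dynamics of message passing on dense graphs, with applications to compressed sensing.
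- Berthier, Montanari and Nguyen (2020). State evolution for approximate message passing with non-separable functions.
- Bolthausen (2014). An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model.
- Bousquet and Elisseeff (2002). Stability and generalization.
- Celentano, Montanari and Wu (2020). The estimation error of general first order methods.
- El Alaoui, Montanari and Sellke (2021). Optimization of mean-field spin glasses.
- Gamarnik, Kızıldağ, Perkins and Xu (2022). Algorithms and barriers in the symmetric binary perceptron model.
- Gordon (1988). On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$.
- Hardt, Recht and Singer (2016). Train faster, generalize better.
- Hazan and Koren (2016). A linear-time algorithm for trust region problems.
- Huang and Sellke (2022). Tight Lipschitz hardness for optimizing mean field spin glasses.
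- Huang, Sellke and Sun (2026). Algorithmic threshold for high-dimensional projection pursuit I: general theory. arXiv:2608.29416.
- Katsoulis, Moore and Trent (1993). Interpolation in nest algebras and applications to operator corona theorems.
- Koehler, Zhou, Sutherland and Srebro (2021). Uniform convergence of interpolators: Gaussian width, norm bounds, and benign overfitting.
- Li and Wei (2022). A non-asymptotic framework for approximate message passing in spiked models.
- Montanari and Zhou (2022). Overparametrized linear dimensionality reductions: from projection pursuit to two-layer neural networks.
- Montanari and Zhou (2024). Which exceptional low-dimensional projections of a Gaussian point cloud can be found in polynomial time?
- Nagarajan and Kolter (2019). Uniform convergence may be unable to explain generalization in deep learning.
- Sellke (2025). Tight low degree hardness for optimizing pure spherical spin glasses.
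- Strassen (1965). The existence of probability measures with given marginals.
- Subag (2024). Free energy landscapes in spherical spin glasses.
- Talagrand (1996). Transportation cost for Gaussian and other product measures.
- *The regular algorithmic capacity of the binary perceptron* (2026). arXiv:2612.20896.
- Villani (2009). *Optimal Transport: Old and New.*
- Yang, Bai and Mei (2021). Exact gap between generalization error and uniform convergence in random feature models. arXiv:2103.04554.
- Zhou, Sutherland and Srebro (2020). On uniform convergence and low-norm interpolation learning.
- Zhou, Koehler, Sutherland and Srebro (2021). Optimistic rates: a unifying theory for interpolation learning and regularization in linear regression.

## A. Auxiliary lemmas

We use without comment that a standard Gaussian matrix with $O(n)$ rows and columns has operator norm $O(\sqrt n)$, except with exponentially small probability.

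The first lemma is a case of interpolation in nest algebras (Katsoulis et al., 1993). We include a proof.

**Lemma 1.** Condition (3) holds if and only if $Y=\sum_tC_t^\top V_t$, where $V_t\in\mathbb R^k$ is $\mathcal F_{t-1}$-measurable and $V=(V_1,\dots,V_m)$ satisfies $\mathbb EVV^\top\preceq I$. If $Y$ satisfies (3) with every $K_t$ replaced by $K_t+\varepsilon I$, then $Y$ is within $\sqrt{k\varepsilon}$ in $L^2$ of an admissible vector.

*Proof.* On scalar $L^2$, let $\Pi_1=I$ and $\Pi_t=I-\mathbb E[\,\cdot\mid\mathcal F_{t-2}]$ for $t\ge2$. For $v\in\mathbb R^k$, write $Y_v=\langle Y,v\rangle$ and $C_{\ge t}v=(C_tv,\dots,C_mv)$. Condition (3) says that
$$\|\Pi_tY_v\|_{L^2}\le\|C_{\ge t}v\|\qquad(1\le t\le m+1).$$
A sum of the stated form satisfies this, because $\Pi_t$ annihilates $V_1,\dots,V_{t-1}$.

For the converse, we construct contractions $J_t$ from the blocks $t,\dots,m$ of $(\mathbb R^k)^m$ into the range of $\Pi_t$. They will satisfy $J_tC_{\ge t}v=\Pi_tY_v$ and map block $u$ into $L^2(\mathcal F_{u-1})$.

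Start with $J_{m+1}=0$. Given $J_{t+1}$, extend it by zero to block $t$, and put $D=(I-J_{t+1}^*J_{t+1})^{1/2}$. Then
$$
\|DC_{\ge t}v\|^2=\|C_{\ge t}v\|^2-\|\Pi_{t+1}Y_v\|_{L^2}^2\ge\|(\Pi_t-\Pi_{t+1})Y_v\|_{L^2}^2 .
$$
So some contraction $O$ into the range of $\Pi_t-\Pi_{t+1}$ sends $DC_{\ge t}v$ to $(\Pi_t-\Pi_{t+1})Y_v$ for all $v$. This range lies in $L^2(\mathcal F_{t-1})$ and is orthogonal to the range of $J_{t+1}$. Hence $J_t=J_{t+1}+OD$ has the required properties. The coordinates of $V$ are the images of the standard basis under $J_1$.

For the last claim, add a round with $C_{m+1}=\sqrt\varepsilon I$, taking the full $\sigma$-field in place of $\mathcal F_m$. Factor $Y$ and drop the last term. ∎

Next, consider adaptive products $Xe_j$ and $X^\top f_i$ in a fixed order. Suppose the $e_j$ are orthonormal, and so are the $f_i$. Let $\xi=(\xi_{ij})$ be an independent standard Gaussian matrix, and define
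$$
h_j=Xe_j-\sum_{f_i\text{ before }e_j}(f_i^\top Xe_j-\xi_{ij})f_i,\qquad
g_i=X^\top f_i-\sum_{e_j\text{ before }f_i}(f_i^\top Xe_j-\xi_{ij})e_j .
$$
Each $\xi_{ij}$ is drawn when it is used. Let $E,F,H,G$ be the matrices with columns $e_j,f_i,h_j,g_i$.

**Lemma 2.** Each $h_j$ and each $g_i$ is standard Gaussian, independent of everything that precedes it. Moreover,
$$
XE=H+F(G^\top E-\xi). \tag{5}
$$

*Proof.* By induction on the products, the restriction of $X$ to the orthogonal complements of the earlier $e_j$ and $f_i$ is standard Gaussian given the past. So the component of $Xe_j$ orthogonal to the earlier $f_i$ is fresh, and the $\xi_{ij}$ supply the other components of $h_j$. The same argument applies to $g_i$.

Finally, $\langle g_i,e_j\rangle$ equals $f_i^\top Xe_j$ if $f_i$ comes first, and $\xi_{ij}$ otherwise. Substituting into the definition of $h_j$ gives (5). ∎

## B. Proof of Proposition 2

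Write $A_t=a_t^\top a_t$ with $a_t$ of full row rank, and $Z_t=a_t^\top N_t$ with $N_t$ standard Gaussian. Let $a$ and $C$ be the matrices obtained by stacking the $a_t$ and the $C_t$.

Take $V$ from Lemma 1 and apply Gram–Schmidt to its coordinates in order. This gives $V=M\phi$, where $\phi$ has orthonormal coordinates and $MM^\top\preceq I$. The coordinates of $\phi$ introduced for $V_t$ are $\mathcal F_{t-1}$-measurable. Without changing the joint law, we may take them to be functions of $\omega$, an independent seed, and $N_1,\dots,N_{t-1}$.

The algorithm draws one seed per sample and an independent standard Gaussian matrix $\Xi\in\mathbb R^{d\times km}$. Round $t$ has three steps.

1. Evaluate the coordinates of $\phi$ introduced for $V_t$ on every sample, using the rows of $H_1,\dots,H_{t-1}$ as $N_1,\dots,N_{t-1}$. Orthonormalize these vectors against the earlier $f_i$, and multiply them by $X^\top$.
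2. Let $\Gamma_t$ be block $t$ of $\Gamma=GM^\top+\Xi(I-MM^\top)^{1/2}$. It involves only columns of $G$ already obtained. Give it to the strategy and receive $\Delta_t$.
3. Orthonormalize the columns of $\Delta_ta_t^{+}$ against the earlier $e_j$, where $a_t^+$ is the pseudoinverse. Multiply them by $X$, and let $H_t$ be the new columns of $H$.

The output is the predictor named by the strategy.

By Lemma 2, $\Gamma$ is standard Gaussian and independent of the strategy's seed, so (1) holds. The vectors in step 3 are then asymptotically orthonormal, and $\|\widehat W-Ea\|=o_{\mathbb P}(1)$.

The rows of $H$ are i.i.d. Gaussian, independent of the seeds and the $\omega_i$. So the evaluations $\phi_i$ in step 1 are i.i.d. copies of $\phi$. By the law of large numbers, $\sqrt nF$ is within $o_{\mathbb P}(\sqrt n)$ of the matrix with rows $\phi_i^\top$.

The Gaussian matrix $G-\Gamma M$ is independent of $\Gamma$ and of the strategy's seed, hence of $\widehat W$. Therefore $G^\top\widehat W/\sqrt n\to M^\top C$. By (5), up to a total error $o_{\mathbb P}(\sqrt n)$, the rows of $X\widehat W$ are i.i.d. copies of
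$$
a^\top N+C^\top M\phi=Z+Y,
$$
jointly with $\omega$. This gives the convergence of $\hat s_n$ and, by Assumption 3, of $\widehat R_n$. Expectations converge because $\widehat R_n=O(1+\|X\|_{\rm op}^2/n+\sum_i\|\omega_i\|^2/n)$ is uniformly integrable. ∎

## C. Proof of Proposition 3: reduction to transcripts

A *transcript* with $m$ rounds is a filtration $\mathcal P_0\subset\dots\subset\mathcal P_m$, on an extension of the probability space, together with $\mathcal P_t$-measurable matrices $\Gamma_t,\Delta_t\in\mathbb R^{d\times k}$ and $H_t,Y_t\in\mathbb R^{n\times k}$. The $\omega_i$ must be $\mathcal P_0$-measurable. Given $\mathcal P_{t-1}$, the pair $(\Gamma_t,H_t)$ must have density at most $2$ with respect to the standard Gaussian law.

Write $Y_{\ge t}=\sum_{u\ge t}Y_u$. The transcript *$(\varepsilon,\eta)$-explains* the output if some profile satisfies:

- **(E1)** All relations in (1) hold within $\eta$, with $(b',W)=(\hat b,\widehat W)$.
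- **(E2)** The empirical law of the rows of $\sum_t(H_tA_t^{1/2}+Y_t)$, paired with the $\omega_i$, is within $\eta$ of $\hat\nu_n$.
- **(E3)** $Y_{\ge t}^\top Y_{\ge t}/n\preceq K_{t-1}+\eta I$ for every $t$.
- **(E4)** For every $t$, either $A_t=0$ or $\|C_t\|^2\le\varepsilon$.

**Lemma 3.** Suppose that for every $\varepsilon>0$ there is an $m$ with the following property. For every $\eta>0$, every subsequence has a further subsequence along which there are $e^{o(n)}$ transcripts with $m$ rounds such that, with probability at least $1-\varepsilon$, one of them $(\varepsilon,\eta)$-explains the output. Then $\operatorname{dist}(\hat s_n,\mathcal S)\to0$ in probability.

*Proof.* Suppose that along a subsequence the distance is at least $\delta$ with probability at least $\delta$. Fix $\varepsilon<\delta/2$ with $\sqrt{k\varepsilon}<\delta$.

Outside an exponentially unlikely event, (E1) confines the profile to a bounded set. Apply the pigeonhole principle to the transcripts and to a finite cover of this set, and let $\eta\to0$ slowly. Along a subsequence we obtain one transcript for each $n$, a fixed profile $\mathbf p$ satisfying (E4), and events $\mathcal E_n$ of probability $e^{-o(n)}$. On $\mathcal E_n$, conditions (E1)–(E3) hold for $\mathbf p$ with error $o(1)$, and $\operatorname{dist}(\hat s_n,\mathcal S)\ge\delta$.

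*The profile is feasible.* Project each $\Delta_t$ onto a large fixed ball that contains it on $\mathcal E_n$. Let $\pi_m(\Gamma_1,\Delta_1,\dots,\Gamma_m,\Delta_m)$ be the largest error in (1), minimized over $(b',W)\in\Theta_n$. Define recursively
$$
\pi_{t-1}=\mathbb E_{\Gamma_t}\min_{\Delta_t}\pi_t,
$$
with $\Gamma_t$ standard Gaussian and $\Delta_t$ in the ball. Each of these functions is $n^{-1/2}$-Lipschitz in each $\Gamma_u$.

Apply Gaussian concentration in each round of the transcript. For every $r>0$, we get $\pi_m\ge\pi_0-mr$ except with probability $2me^{-nr^2/2}$. Since $\pi_m=o(1)$ on $\mathcal E_n$, it follows that $\pi_0\to0$. The strategy that always picks a minimizer has expected error $\pi_0$, so $\mathbf p$ is feasible.

*The displacement is nearly admissible.* For bounded continuous $\varphi$ and $\chi$, consider
$$
\frac1n\sum_i\varphi\big(\omega_i,(H_{u,i},Y_{u,i})_{u<t}\big)\big(\chi(H_{t,i})-\mathbb E\chi(N)\big),\qquad N\sim\mathcal N(0,I_k).
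$$
By Hoeffding's inequality given $\mathcal P_{t-1}$, its absolute value exceeds any fixed positive level with exponentially small probability. The same is true of the deviations of bounded averages of the $\omega_i$. So we can choose outcomes in $\mathcal E_n$ at which a countable convergence-determining family of these quantities tends to zero.

At these outcomes, the empirical laws of the rows $(\omega_i,(H_{t,i},Y_{t,i})_t)$ are tight by (E3). Take a weak limit $(\omega,(H_t,Y_t)_t)$, and let $\mathcal F_t$ be its natural filtration. Then $\omega$ has the right law, and $H_t$ is standard Gaussian and independent of $\mathcal F_{t-1}$. Put $Z_t=A_t^{1/2}H_t$ and $Y=\sum_tY_t$. By (E3) and Fatou's lemma,
$$
\mathbb EYY^\top\preceq K_0,\qquad \mathbb E\operatorname{Cov}(Y\mid\mathcal F_{t-1})\preceq\mathbb EY_{\ge t}Y_{\ge t}^\top\preceq K_{t-1}.
$$

For $t=m,\dots,1$, replace $\mathcal F_{t-1}$ by $\mathcal F_t$ whenever $A_t=0$. This preserves the requirements on the $Z_t$ and improves the bound at that $t$ to $K_t$. At every other $t$, (E4) gives $K_{t-1}\preceq K_t+\varepsilon I$.

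By Lemma 1, $Y$ is within $\sqrt{k\varepsilon}$ of an admissible vector. By (E1) and (E2), the limit of $\hat s_n$ at the chosen outcomes is then within $\sqrt{k\varepsilon}<\delta$ of $\mathcal S$. This is a contradiction. ∎

## D. Proof of Proposition 3: first-order algorithms

We may assume that the algorithm also multiplies $X$ by the columns of its output. After orthonormalizing and inserting unused products, it alternates between $L=o(n)$ vectors $e_j$ and $L$ vectors $f_i$. Then $\widehat W=EE^\top\widehat W$. Since $\|\xi\|_{\rm op}=O_{\mathbb P}(\sqrt L)$, identity (5) gives
$$
X\widehat W=H\hat a+\sqrt nF\hat c+o_{\mathbb P}(\sqrt n),\qquad \hat a=E^\top\widehat W,\quad \hat c=G^\top\widehat W/\sqrt n. \tag{6}
$$

With high probability, $(\hat a,\hat c)$ lies in a ball of constant radius in dimension $2kL$. For fixed $\eta'>0$, this ball has an $\eta'$-net of size $e^{O(L)}=e^{o(n)}$. We build one transcript for each point $(a,c)$ of the net.

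Cut the sequence of products into consecutive blocks. Each $f_i$ with $\|c_i\|^2>\varepsilon/2$ forms a block by itself. The other products are grouped greedily into blocks with $\sum_i\|c_i\|^2\le\varepsilon$. After adding empty blocks, there are exactly $m=O(1/\varepsilon)$ of them.

Use the superscript $(t)$ for the part of a matrix that belongs to block $t$, and set
$$
\Delta_t=E^{(t)}a^{(t)},\qquad Y_t=\sqrt nF^{(t)}c^{(t)},\qquad A_t=a^{(t)\top}a^{(t)},\qquad C_t=(c^{(t)\top}c^{(t)})^{1/2}.
$$
Append $k$ zero rows to $a^{(t)}$ and $c^{(t)}$. Append $k$ independent Gaussian columns to $H^{(t)}$ and $G^{(t)}$, using the same columns for every net point. There are then polar decompositions $a^{(t)}=O_tA_t^{1/2}$ and $c^{(t)}=O_t'C_t$ in which $O_t$ and $O_t'$ have orthonormal columns. Set
$$
H_t=H^{(t)}O_t,\qquad \Gamma_t=G^{(t)}O_t'.
$$

Let $\mathcal P_t$ contain everything generated up to the end of block $t$. The blocks and the matrices $O_t,O_t'$ are deterministic. So by Lemma 2, $(\Gamma_t,H_t)$ is standard Gaussian given $\mathcal P_{t-1}$, and we have a transcript.

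Conditions (E3) and (E4) hold by construction, and $\Delta_t^\top\Delta_u=\mathbf 1_{t=u}A_t$ exactly. For the net point nearest to $(\hat a,\hat c)$, the rest of (E1) holds with error $\eta'+o_{\mathbb P}(1)$. By (6), condition (E2) holds with error $O(\eta')+o_{\mathbb P}(1)$. For small $\eta'$, Lemma 3 applies. ∎

## E. Proof of Proposition 3: stable algorithms

We use three classical results.

- **Gordon (1988).** For standard Gaussian $X$ and $(g,h)$, and any compact set $\mathcal C$ of pairs,
$$\mathbb P\big(\exists(v,z)\in\mathcal C:Xv=z\big)\le2\,\mathbb P\big(\exists(v,z)\in\mathcal C:\big\|z-\|v\|h\big\|\le\langle v,g\rangle\big).$$
This is the min–max comparison applied to $\min_{\mathcal C}\max_{\|u\|=1}\langle u,Xv-z\rangle$.
- **Strassen (1965).** Two laws $\mu,\gamma$ on Polish spaces have a coupling supported on a closed relation if $\mu(\mathcal C)\le\gamma(\text{points related to }\mathcal C)$ for every compact $\mathcal C$.
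- **Talagrand (1996).** If $\gamma$ is standard Gaussian, then $W_2^2(\mu,\gamma)\le2\,\mathrm{KL}(\mu\|\gamma)$.

**Lemma 4.** Let $v$ be any random vector, possibly dependent on a standard Gaussian matrix $X$. There is a pair $(g,h)$, with density at most $2$ with respect to the standard Gaussian law, such that $\big\|Xv-\|v\|h\big\|\le\langle v,g\rangle$ almost surely.

*Proof.* Let $\mu$ be the equal mixture of the law of $(v,Xv)$ and an extra point, which we relate to every $(g,h)$. Gordon's inequality is Strassen's condition for $\mu$. Condition the resulting coupling on avoiding the extra point. ∎

We apply Lemma 4 and Talagrand's inequality conditionally. Both couplings minimize continuous costs, so they can be chosen measurably (Villani, 2009, Corollary 5.22).

Now let $k=1$, write $w=\widehat W$ with $\|w\|\le\rho$, and fix $\varepsilon>0$.

### E.1 Splitting the samples

Let $w_{\le q}$ be the part of $w$ of Hermite degree at most $q$ in $X$. If $(1-r)^{q/2}\le1/2$, then
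$$\mathbb E\|w-w_{\le q}\|^2\le\mathbb E\|w(X)-w(X^{r})\|^2.$$
By stability, the left side is therefore small for large fixed $q$ and all large $n$.

Condition on the seed and the $\omega_i$. The influences $\mathbb E\|w_{\le q}-\mathbb E_{x_i}w_{\le q}\|^2$ sum to at most $q\rho^2$. Call a row *exceptional* if its influence exceeds $q\rho^2/m$. There are at most $m$ such rows. Split the other rows greedily into batches $X_1,\dots,X_m$, each of total influence at most $2q\rho^2/m$.

The Efron–Stein inequality and Gaussian hypercontractivity give
$$
\mathbb E\max_t\|w_{\le q}-\mathbb E_{X_t}w_{\le q}\|^4\le m\cdot9^q(2q\rho^2/m)^2 .
$$
Let $w^{(t)}$ be the projection of $\mathbb E_{X_t}w_{\le q}$ onto the ball of radius $\rho$. It does not depend on $X_t$. Choosing $q$ and then $m$ large, we obtain, with probability at least $1-\varepsilon/2$,
$$
\max_t\|w-w^{(t)}\|^2\le\psi\varepsilon/4 . \tag{7}
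$$

Let $\mathcal G_t$ be generated by the seed, the $\omega_i$, the exceptional rows and $X_{\le t}$. An object is *available at time $t$* if it is a function of $\mathcal G_t$ and of auxiliary randomness independent of the data. From here on, constants in $O(\eta)$ and $O(\sqrt\eta)$ may depend on $m$ but not on $\eta$.

### E.2 Removing the predictable part

For $0\le t\le m$, let
$$
M_t=\mathbb E\Big[ww^\top+\sum_uw^{(u)}w^{(u)\top}\,\Big|\,\mathcal G_t\Big].
$$
Let $P_t^\lambda$ project onto its eigenvalues above $\lambda$. This projection has rank at most $(m+1)\rho^2/\lambda$.

Pass to a subsequence along which $\mathbb E\operatorname{tr}(M_tP_t^\lambda)$ converges for all rational $\lambda>0$. The limits are bounded and monotone in $\lambda$. So there are a fixed $\lambda>0$ and a sequence $\lambda_n\to0$ such that, for large $n$,
$$\sum_t\mathbb E\operatorname{tr}\big(M_t(P_t^{\lambda_n}-P_t^\lambda)\big)\le\eta^3.$$
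Write $P_t=P_t^\lambda$. With probability at least $1-\eta$, we have $\|(P_t^{\lambda_n}-P_t)v\|\le\eta$ for all $t$ and all $v\in\{w,w^{(1)},\dots,w^{(m)}\}$. All estimates below are on this event and on (7).

Let $D$ be a matrix available at time $t$, with Frobenius norm $O_{\mathbb P}(1)$. The conditional second moment of $\|D(I-P_t^{\lambda_n})v\|$ is at most $\lambda_n\|D\|^2$. Hence
$$
\|D(v-P_tv)\|\le\eta\|D\|_{\rm op}+o_{\mathbb P}(1). \tag{8}
$$
For $v=w^{(t+1)}$, this also holds when $D$ is only available at time $t+1$, because $v$ does not depend on $X_{t+1}$.

Taking $v=w^{(t)}$ and applying (8) twice,
$$
\|(P_t-P_{t-1})v\|^2=\langle P_tv,v-P_{t-1}v\rangle+\langle P_{t-1}v,v-P_tv\rangle=O(\eta)+o_{\mathbb P}(1).
$$
Since $\|P_t-P_{t-1}\|_{\rm op}\le1$, (7) now gives
$$
\|(P_t-P_{t-1})w\|\le\tfrac12\sqrt{\psi\varepsilon}+O(\sqrt\eta)+o_{\mathbb P}(1)\qquad(t\ge1). \tag{9}
$$

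Choose a $\mathcal G_t$-measurable orthonormal basis of the range of each $P_t$. Guess the coordinates of all the $P_tw$ from a fixed finite $\eta$-net. Each guess defines $\mathcal G_t$-measurable vectors $\mu_t$, and we build one transcript per guess. For the correct guess, $\|\mu_t-P_tw\|\le\eta$ for all $t$. We write $\approx$ for equality up to $O(\eta)+o_{\mathbb P}(1)$ when the guess is correct.

Let $e_0,\dots,e_m$ be the Gram–Schmidt vectors of $\mu_0,\dots,\mu_m$, completed in an adapted way in degenerate cases. Put $\Delta_t=\langle\mu_t,e_t\rangle e_t$ and $P_{-1}=0$.

Apply (8) at times $t-1$ and $t$, with $D$ the projection onto the span of $e_{<t}$. This gives $\Delta_t\approx(P_t-P_{t-1})w$. Taking $D=(w-P_mw)^\top$ at time $m$ gives $P_mw\approx w$, so $\sum_t\Delta_t\approx w$. Finally, if $D$ is available at time $t-1$, with Frobenius norm $O_{\mathbb P}(1)$ and operator norm bounded independently of $\eta$, then
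$$
D\Delta_t\approx0 . \tag{10}
$$

### E.3 Building the transcript

The rounds are $t=0,\dots,m$, and the initial $\sigma$-field is $\mathcal G_0$. To *blur* a vector $v$ is to replace it by $\sqrt{1-\eta^2}\,v+\eta v'$, with $v'$ a fresh standard Gaussian vector.

Round $(\Delta_t,X_{\le t}\Delta_t/\sqrt n)$ to the nearest point $(\bar\Delta_t,\bar z_t)$ of an $\eta$-net, of size $e^{O(n)}$, of a large fixed ball. The commitment in round $t$ is $\bar\Delta_t$, and we put $A_t=\|\bar\Delta_t\|^2$.

On batches after $t$, let $H_t$ be a blurred copy of $Xe_t$. On exceptional rows, let it be fresh Gaussian. Let $\Gamma_0$ be fresh Gaussian. It remains to define $\Gamma_t$, and $H_t$ on batches $1,\dots,t$, for $t\ge1$.

Let $\mathcal Q_t$ be generated by $\mathcal G_0$, by $(\bar\Delta_u,\bar z_u,\Gamma_u)_{u\le t}$, and by the entries of $H_{\le t}$ outside the batches after $t$. The construction keeps $\mathcal Q_t$ available at time $t$.

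Each variable added to $\mathcal G_0$ either takes $e^{O(n)}$ values, or is a blurred vector with second moment $O(n)$, or is independent noise. By the chain rule and the capacity of the Gaussian channel,
$$
I(X_{<t};\mathcal Q_{t-1}\mid\mathcal G_0)=O_\eta(n).
$$
Talagrand's inequality then gives a matrix $\widetilde X_{<t}$, available at time $t-1$ and standard Gaussian given $\mathcal Q_{t-1}$, with $\mathbb E\|X_{<t}-\widetilde X_{<t}\|^2=O_\eta(n)$. Both matrices have operator norm $O(\sqrt n)$, with a constant free of $\eta$. So (10) applies to $D=(X_{<t}-\widetilde X_{<t})/\sqrt n$.

Obtain $\widetilde X_t$ from $X_t$ by resampling its action on $e_0,\dots,e_{t-1}$. This does not change $X_t\Delta_t$. Consequently
$$
\widetilde X_{\le t}\Delta_t/\sqrt n\approx\bar z_t .
$$
Moreover, $\widetilde X_{\le t}$ is standard Gaussian given $\mathcal Q_{t-1}$ and the entries of $H_{<t}$ on batch $t$.

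Apply Lemma 4 to $(\widetilde X_{\le t},\Delta_t)$ under this conditioning. Blur the resulting $(g,h)$ to obtain $\Gamma_t$ and the missing entries of $H_t$. Define
$$
Y_t=\sqrt n\,\bar z_t-A_t^{1/2}H_t\ \text{ on batches }1,\dots,t,\qquad Y_t=0\ \text{ elsewhere}.
$$

Let $\mathcal P_t=\mathcal Q_t\vee\sigma(H_{\le t})$. The projections of later batches on $e_0,\dots,e_t$ are i.i.d. Gaussian and independent of everything available at time $t$. Blurring preserves the density bound $2$. So this is a transcript.

### E.4 Verifying the conditions

Put $C_t=\langle w,\Gamma_t\rangle/\sqrt n$. For the correct guess, (E1) and (E2) hold with error $O(\eta)+o_{\mathbb P}(1)$ by construction. The exceptional rows change the empirical law by $O(m/n)$.

By (8), $\langle w-P_tw,\Gamma_t\rangle/\sqrt n\approx0$. By the density bound, $\langle\bar\Delta_u,\Gamma_t\rangle=O_{\mathbb P}(1)$ for $u<t$. Therefore
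$$
C_t\approx\langle\Delta_t,\Gamma_t\rangle/\sqrt n .
$$
Since $\|\Gamma_t\|^2/n\to1/\psi$, (9) gives $C_t^2\le\varepsilon$ for $t\ge1$, with high probability when $\eta$ is small. Also $C_0\approx0$. This is (E4).

Lemma 4 gives $\|Y_t\|/\sqrt n\le C_t+O(\eta)+o_{\mathbb P}(1)$. For $u<t$,
$$
\frac{\langle Y_u,Y_t\rangle}n\approx\frac{\langle X^\top Y_u,\Delta_t\rangle}n-A_t^{1/2}\frac{\langle Y_u,H_t\rangle}n\approx0 .
$$
For the first term, $Y_u$ vanishes outside batches $1,\dots,u$. So $X^\top Y_u/n$ is available at time $t-1$, and (10) applies. The second term is $o_{\mathbb P}(1)$ by the density bound. Expanding $\|Y_{\ge t}\|^2$ now gives (E3), with error $O(\eta)+o_{\mathbb P}(1)$.

There are finitely many guesses, so all $o_{\mathbb P}(1)$ terms are small simultaneously. The total failure probability is at most $\varepsilon/2+\eta+o(1)$. Since $\eta$ is arbitrary, Lemma 3 applies. ∎

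## F. Proof of Theorem 1

Proposition 2 gives the lower bounds in (a), with a bounded number of products.

For the upper bounds, we first truncate the loss. We claim that for every $\delta>0$ there is an $N$ such that, for all feasible $\mathbf p$ and admissible $Y$,
$$
\mathcal L(\mathbf p)\le\mathbb E[\ell(Z+Y,\omega;b)\wedge N]+\delta. \tag{11}
$$

By (2), $\mathbb E\|Y\|^2$ is uniformly bounded. So for small $r>0$, some $j$ with $1\le j\le O(r^{-2})$ satisfies
$$\mathbb E\|Y\|^2\mathbf 1\{r^{-j}<\|Y\|\le r^{-j-1}\}\le r^2.$$
Put $Y'=Y\mathbf 1\{\|Y\|\le r^{-j}\}$ and $Y''=Y\mathbf 1\{\|Y\|>r^{-j-1}\}$. Since $\mathbb E\|Y''\|=O(r^{j+1})$, every expected conditional cross-covariance of $Y'$ and $Y''$ is $O(r)$. Thus $Y'$ satisfies (3) up to $O(r)I$. Lemma 1 and Assumption 3 give
$$
\mathcal L(\mathbf p)\le\mathbb E\,\ell(Z+Y,\omega;b)\mathbf 1_{\|Y\|\le r^{-j}}+\mathbb E\,\ell(Z,\omega;b)\mathbf 1_{\|Y\|>r^{-j}}+O(\sqrt r).
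$$
The second term tends to zero with $r$, uniformly. For fixed $r$, the first integrand is uniformly integrable. This proves (11).

By (2), $\mathcal S$ is relatively compact. The test risk and the truncated training risk are continuous functions of $\hat s_n$. So Proposition 3 and (11) show that, for every $\delta>0$, with probability tending to one some feasible $\mathbf p$ satisfies
$$
|R(\hat\theta)-\mathcal R(\mathbf p)|\le\delta,\qquad \widehat R_n(\hat\theta)\ge\mathcal L(\mathbf p)-\delta. \tag{12}
$$

Since $R$ is bounded and $\widehat R_n\ge0$, this gives the bounds by $\mathcal U$. If $\mathbb E\widehat R_n\le\varepsilon$, then $\widehat R_n\le\sqrt\varepsilon$ with probability at least $1-\sqrt\varepsilon$. Applying (12) and letting $\varepsilon\to0$ gives the bounds by $\mathcal T$. ∎

## G. Proofs of the remaining results

**Proof of (4).** For $t\ge1$, the component of $Z-\omega$ orthogonal to $L^2(\mathcal F_{t-1})$ has norm $\sqrt{s_t}$. The same component of $Y$ has norm at most $\sqrt{K_t}$. For $t=0$, the same holds for the full norms. The triangle inequality gives the lower bound.

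The vector $Y=\omega-Z$ satisfies (3) with slack $\max_t(s_t-K_t)_+$. Lemma 1 gives the upper bound. ∎

**Proof of Corollary 1.** Let $\mathbf p$ be feasible with $s_0\ge s$. Choose $t$ with $s_{t+1}<s\le s_t$. If $K_t>0$, put
$$g=K_t^{-1/2}\sum_{u>t}C_u\Gamma_u,\qquad \mu=\sum_{u\le t}\Delta_u.$$
Then $g$ is standard Gaussian and independent of $\mu$. By (1), $\|W-\mu\|^2\to s_{t+1}<s$ and $\langle g,W-\mu\rangle/\sqrt n\to\sqrt{K_t}$. Gaussian concentration gives $\sqrt{K_t}\le\mathsf w(s)$, which also holds trivially if $K_t=0$.

By (4), $\sqrt{\mathcal L(\mathbf p)}\ge\sqrt s-\mathsf w(s)$. Now apply (12). ∎

**Proof of Proposition 1.** With high probability, at least half of the points $v\in\{0,1\}^d/\sqrt d$ have $\|Xv\|/\sqrt n\le2$. Put $r=5\cdot2^{-1/(3\psi)}\le1$. The ball of radius $2$ in $\mathbb R^n$ is covered by $(5/r)^n=2^{d/3+o(d)}$ balls of radius $r$. So one of these contains $Xv/\sqrt n$ for at least $2^{2d/3-o(d)}$ points $v$.

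A Hamming ball of radius $d/10$ has at most $2^{0.47d}$ points. Hence two of these points, $v$ and $v'$, differ in at least $d/10$ coordinates. The predictor $w_\star+v-v'$ proves part 1.

For part 2, two points of the class in a ball of squared radius $s$ differ by $z/\sqrt d$, where $z\in\mathbb Z^d$ and $\|z\|_1\le4sd$. So the ball contains at most $\binom{2d+\lfloor4sd\rfloor}{\lfloor4sd\rfloor}$ points of the class. The Gaussian maximal inequality gives
$$
\mathsf w(s)^2\le\frac{8s^2}\psi\log\Big(e+\frac e{2s}\Big).
$$
This is at most $s/4$ when $s\le c\psi/\log(2/\psi)$. Apply Corollary 1 on a fine finite grid of such $s$. ∎

**Proof of Proposition 4.** In case 1, take $\Delta_t=\Gamma_tA_t^{1/2}/\sqrt d$, and correct their sum by $o_{\mathbb P}(1)$ so that its Gram matrix is exactly $\sum_tA_t$. This achieves $C_t=(A_t/\psi)^{1/2}$, which gives equality in (2). No feasible profile with the same $A_t$ admits more vectors $Y$.

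In case 2, each listed profile is feasible: run the sequence $(\gamma_t,D_t)$ independently in every row and use the law of large numbers.

Conversely, take a strategy for a feasible $\mathbf p$, with its commitments clipped to a fixed ball. Pick a uniformly random row. Let $\gamma_t$, $D$ and $\widetilde D_t$ be that row of $\Gamma_t$, $\sqrt dW$ and $\sqrt d\Delta_t$. For $t<m$, project the coordinates of $D$ in $L^2$ onto the span of the coordinates of $A_u\widetilde D_u$, $u\le t$. Let $D_t$ be the increments of these projections, and let $D_m$ be the remainder.

This defines a listed profile $\mathbf p_n$, and (1) gives $\mathbf p_n\to\mathbf p$. The function $\mathcal R$ is continuous in the profile, and $\mathcal L$ is upper semicontinuous by Lemma 1. So the listed profiles suffice.

For stability, run the algorithm of Appendix B on $X$ and on $X^\varepsilon$ with the same seeds. Each of its operations preserves closeness of the two runs, as $n\to\infty$ and then $\varepsilon\to0$:

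- Products with the data do, because $\|X-X^\varepsilon\|_{\rm op}=O(\sqrt{\varepsilon n})$.
- Gram–Schmidt does, because it is applied to asymptotically orthonormal vectors.
- Each row-wise map is a fixed $L^2$ function, applied to rows with the same i.i.d. law in both runs. It can be replaced by a Lipschitz function at arbitrarily small cost in $L^2$.

There are finitely many operations and the output is bounded, so the algorithm is stable. ∎
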